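# Lower Bounds for On-Line Natural Gradient Learning of Soft Committee Machines with Three or More Correlated Hidden Units

Claude

*Autonomous unpublished manuscript*

### – A Noise-Induced Plateau of the Undamped Rule –

**Abstract.** Averaged learning equations suggest that natural gradient descent (NGD) is insensitive to the correlation of the teacher's hidden units. We prove that this fails for the on-line algorithm once three units are strongly correlated. We treat error-function soft committee machines with Gaussian inputs, the exact undamped Fisher matrix, steps capped at a fixed length, and any initial state whose error is bounded away from zero.

If three or more teacher vectors lie within a distance $\kappa$ of their mean, every step-length rule for single-example NGD needs a power of $1/\kappa$ examples. For low learning rates, nonincreasing if the labels are noisy, reaching an error $\delta\ge\kappa^4$ takes at least $c(\delta+\sigma^2)\delta^{-d/2}$ examples at any batch size. Here $\sigma^2$ is the noise variance, and the explicit integer $d\ge3$ grows without bound with the number of correlated units at fixed input dimension. A small constant rate produces a plateau of stretched-exponential length when $\kappa$ is small enough, even without label noise.

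Local upper bounds at fixed input dimension show that the exponent is sharp for groups no larger than the dimension plus one. They also show that ordinary gradient descent is polynomially faster when $d\ge4$, and that annealed damping removes the barrier down to errors of order $\kappa^4$.

## I. Introduction

Gradient learning in multilayer perceptrons spends much of its time on plateaus. These arise where hidden units overlap and the Fisher information matrix degenerates [1,2]. A teacher with correlated hidden units lies close to such a singularity, so a successful student has to approach it. Inoue, Park and Okada [3] studied this situation for a soft committee machine with two units. They found that the plateau of gradient descent (GD) grows rapidly as the angle $\kappa$ between the teacher vectors closes. The learning curves of natural gradient descent (NGD) at a low learning rate hardly depended on $\kappa$.

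Their finding supports a wider expectation that NGD is unaffected by singularities. The evidence is of three kinds: 1) order parameter equations for infinite input dimension [3,4], 2) averaged dynamics near an overlap of two units [5,6], and 3) theorems that assume a nondegenerate Fisher or Gram matrix, such as asymptotic efficiency [7] and fast convergence in wide networks [8]. None of these counts the examples that the stochastic algorithm consumes near a singularity. Martens [9] discusses the limitations of asymptotic efficiency and the need for damping. Recent work treats subsampled NGD for linear models [10] and the sample cost of choosing a single step [11]. Slow convergence near overlaps is known for GD [12,13], and it can be removed when exact gradients are available [14,15]. We know of no earlier lower bound showing that overlaps slow down on-line NGD itself.

In this paper, we prove such bounds for every width and input dimension, for undamped NGD with capped steps. Three or more nearby units can be rearranged without changing their mean or covariance. The network function barely responds to this motion, so the inverse Fisher matrix greatly amplifies the sampling noise along it. The rearrangement follows a curved path, whereas a learning step is straight, so each step spreads the units apart. This spreading is quadratic in the learning rate and the useful contraction is linear. Their balance limits the progress per example. Two units admit no such rearrangement, which makes the case examined in [3] exceptional.

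## II. Model

The teacher and the student both have $K$ hidden units, with output weights fixed to one:

$$
f_J(\xi)=\sum_{i=1}^K g(J_i\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2),\qquad \zeta=f_B(\xi)+\sigma\nu .
\tag{1}
$$

The input $\xi\sim\mathcal N(0,I_N)$ and the noise $\nu\sim\mathcal N(0,1)$ are independent, and $0\le\sigma\le1$. We write $\langle\cdot\rangle$ for the input average, $\|F\|^2=\langle F^2\rangle$, and $|\cdot|$ for Euclidean norms. The residual and the generalization error are

$$
\rho=f_B-f_J,\qquad \epsilon_g(J)=\tfrac12\|\rho\|^2 .
$$

For $v\in\mathbb R^{KN}$ put $F_v=v\cdot\nabla_Jf_J$. Up to a constant factor, the Fisher matrix $G$ is given by $v^TGv=\|F_v\|^2$. Its smallest eigenvalue is denoted by $\lambda$.

Each update uses $b\ge1$ fresh examples. With $\hat\rho_j=\zeta_j-f_J(\xi_j)$, NGD at learning rate $\gamma$ is

$$
\Delta=\frac{\gamma}{b}\sum_{j=1}^b\hat\rho_j\,G^{-1}\nabla_Jf_J(\xi_j),\qquad
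J'=J+\min\{1,r/|\Delta|\}\,\Delta .
\tag{2}
$$

If $G$ is singular, the run stops and $J$ stays where it is. GD replaces $G^{-1}$ by $I$, and damped NGD replaces it by $(G+\omega I)^{-1}$. The setting of [3] is $b=1$, $\gamma=\eta/N$ and a noise-free teacher.

The cap $r$ is a constant that does not shrink with $\kappa$. The capped and uncapped rules agree until the first step longer than $r$. Our bounds therefore also apply to the probability that the uncapped rule succeeds without making such a jump.

To describe the correlation, partition the teacher units into groups $I_a$ with means $\bar B_a$. Let $\bar B\in\mathbb R^{KN}$ be obtained from $B$ by replacing each unit with the mean of its group. We assume that

$$
|B_i-\bar B_a|\le\kappa\le r\le1\quad(i\in I_a),\qquad |\bar B_a|\le R,
\tag{3}
$$

and that the points $\pm\bar B_a$ are at mutual distance at least $10r$. Groups may be single units, and the arrangement inside a group is arbitrary.

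Let $k\ge2$ be the size of the largest group, and let $N'=\min(N,k-1)$. Define

$$
d=\min\left\{j:\ \binom{N'+j}{j}-1\ge kN'\right\}.
\tag{4}
$$

Direct counting gives the following.

- Always $d\le k$, with equality for $N=1$.
- $d=2$ for $k=2$, and $d\ge3$ for $k\ge3$.
- $d=3$ for $3\le k\le N+1$.
- $d\ge4$ for $k>(N^2+6N+11)/6$, and $d\to\infty$ as $k\to\infty$ at fixed $N$.

We denote the iterates by $J^t$ and study, for $\delta>0$,

$$
T_\delta=\inf\{t:\epsilon_g(J^t)\le\delta\}.
$$

The number of examples used is $bT_\delta$. Unless stated otherwise, positive constants $c,C,\dots$ depend only on $K,R,r$ and on a lower bound $\epsilon_0>0$ for the initial error. They do not depend on $N,\kappa,\sigma,b$ or $\delta$.

## III. Theory

### A. Estimates that survive the overlap of units

Let $\Omega_s$ be the union of the closed balls of radius $s$ about the $\bar B_a$. We consider functionals

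$$
\mu(\varphi)=\sum_{j=1}^{2K}\{a_j\varphi(y_j)+v_j\cdot\nabla\varphi(y_j)\},\qquad y_j\in\Omega_{2r},
$$

and let $F_\mu(\xi)$ be the value of $\mu$ on $y\mapsto g(y\cdot\xi)$. When the student vectors lie in $\Omega_{2r}$, both $\rho$ and every $F_v$ have this form. Put $p=4K-1$.

**Lemma 1.** *The following hold uniformly in $\mu$.*

*(a) If $\varphi$ is smooth on $\Omega_{3r}$ and its derivatives of orders $0,\dots,p$ have operator norm at most one, then $|\mu(\varphi)|\le C\|F_\mu\|$.*

*(b) $\langle|F_\mu|^l\rangle^{1/l}\le Cl^{p/2}\|F_\mu\|$ for $l\ge2$.*

*(c) $P(|F_\mu|<c\|F_\mu\|)\le1/4$.*

*(d) If all $a_j=0$, then $P(|F_\mu|<z\|F_\mu\|)\le Cz^{\alpha_1}$ for $z>0$, with a constant $\alpha_1\in(0,1]$.*

Part (a) resembles strong identifiability estimates for mixtures [16]. The use of Kergin interpolation to handle colliding points is borrowed from work on zeros of Gaussian fields [17].

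*Proof.* Restricting to the span of the $\bar B_a,y_j,v_j$, we may assume $N\le5K$. Let $\mathbb B$ be the ball of radius $R+3$ about the origin.

Kergin interpolation [18], with each $y_j$ taken twice, gives a polynomial of degree at most $p$ that matches $\varphi$ and $\nabla\varphi$ at every $y_j$. In Newton form, its coefficients are integrals of derivatives of $\varphi$ of order at most $p$ over simplices spanned by the nodes. They are thus bounded by $C\|\varphi\|_{C^p(\mathbb B)}$, however close the nodes are. Let $[\mu]$ be the largest absolute value of $\mu$ on a monomial of degree at most $p$. Then

$$
|\mu(\varphi)|\le C[\mu]\,\|\varphi\|_{C^p(\mathbb B)},\qquad |F_\mu(\xi)|\le C[\mu](1+|\xi|)^p .
\tag{5}
$$

Take any sequence with $[\mu]=1$, allowing the centres to vary. By (5), along a subsequence the dimension is fixed, the nodes converge, and $\mu$ converges weakly to a nonzero distribution $\mu_\infty$. Its support $\mathcal S$ is finite and disjoint from $-\mathcal S$. The functions $F_\mu$ converge pointwise and in $L^2$ to the real analytic function $F_{\mu_\infty}$.

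This limit is not identically zero. Otherwise $\mu_\infty$ would annihilate all odd polynomials, since every odd Taylor coefficient of $g$ is nonzero. But odd polynomials realize arbitrary finite jets on $\mathcal S$: choose a polynomial $Q$ with those jets on $\mathcal S$ and zero jets on $-\mathcal S$, and take $Q(y)-Q(-y)$. This would force $\mu_\infty=0$.

Hence $[\mu]\le C\|F_\mu\|$. Together with (5), this gives (b), and gives (a) after multiplying $\varphi$ by a cutoff. If (c) failed for every $c$, some limit $F_{\mu_\infty}$ would vanish on a set of probability at least $1/4$. That is impossible for a nonzero analytic function.

For (d), normalize $\|F_\mu\|=1$ and let $z$ be small. Write $\xi=\sqrt u\,\hat\xi$, where $u=|\xi|^2$ is independent of the direction $\hat\xi$. Then

$$
F_\mu=\sqrt{2u/\pi}\;h(u),\qquad h(u)=\sum_j(v_j\cdot\hat\xi)\exp\{-u(y_j\cdot\hat\xi)^2/2\}.
$$

The function $h$ solves a monic linear differential equation of order $2K$ with bounded coefficients. So $\mathbf h=(h,h',\dots,h^{(2K-1)})$ satisfies $|\mathbf h'|\le C|\mathbf h|$, and $|\mathbf h(u)|/|\mathbf h(0)|$ lies between $\exp(-Cu)$ and $\exp(Cu)$.

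By (c), $|F_\mu|\ge c$ somewhere in a ball of fixed radius. Hence some component of $\mathbf h(0)$, a homogeneous polynomial in $\hat\xi$ of degree at most $p$, has supremum at least $c$ on the sphere. We apply to it the inequality $P(|Q(\xi)|\le s\|Q\|)\le Cs^{1/p}$ for nonzero polynomials of degree at most $p$ [19]. Using also the tails of $u$, we find that outside an event of probability $Cz^c$,

$$
|\mathbf h(0)|\ge z^{1/4},\qquad z^{1/2}\le u\le c\ln(1/z),\qquad |\mathbf h(u)|\ge z^{1/2}.
$$

In that case $|F_\mu|<z$ implies $|h(u)|\le Cz^{1/4}|\mathbf h(u)|$.

Cut the range of $u$ into intervals of small fixed length. On each, $|\mathbf h|$ varies by at most a factor of two, and one fixed component $h^{(l)}$ has modulus at least $c|\mathbf h|$. If $l=0$, the last inequality has no solution there. If $l\ge1$, we use the sublevel estimate [20]: when $|h^{(l)}|\ge1$ on an interval, the set $\{|h|\le s\}$ in it has length at most $C_ls^{1/l}$. The exceptional values of $u$ thus have total length at most $Cz^{1/(8K)}\ln(1/z)$. The density of $u$ is at most $Cu^{-1/2}$, and (d) follows. ∎

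### B. Order parameters and generalization error

Let $\mathcal U$ be the set of $J$ within distance $2r$ of a permuted copy of $\bar B$. Distinct copies are at least $10r$ apart, so a single step cannot connect their neighbourhoods. For $J\in\mathcal U$, relabel the units so that $x=J-\bar B$ satisfies $|x|\le2r$. Our order parameters are

$$
m_a=\sum_{i\in I_a}x_i,\qquad S_a=\sum_{i\in I_a}x_ix_i^T,\qquad V=|x|^2,\qquad W=|m|+V .
\tag{6}
$$

We write $M=(m_a,S_a)_a$, so that $cW\le|M|\le CW$. Outside $\mathcal U$ we set $V=W=\infty$. A step that starts outside $\mathcal U$ ends with $W\ge V\ge r^2$.

**Lemma 2.**

*(a) For every $J$, $\;c\min(W,1)-C\kappa^2\le\|\rho\|\le C(W+\kappa^2)$.*

*(b) For $J\in\mathcal U$ there is a vector $\ell$ such that*

$$
W(J+v)\ge W(J)+\ell\cdot v+|v|^2\qquad(|v|\le r).
\tag{7}
$$

*If $G$ is invertible, then $\|F_{G^{-1}\ell}\|\le C$ and $\|F_{G^{-1}x}\|\le C$.*

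*(c) For $J\in\mathcal U$, $\;\lambda\le CV^{d-1}$.*

*Proof.* (a) Taylor expansion gives $\|f_J-f_{\bar B}\|\le CW$. It also gives $\|f_B-f_{\bar B}\|\le C\kappa^2$, since the teacher has $m=0$.

For $J\in\mathcal U$, define on the ball about $\bar B_a$

$$
\varphi(y)=\frac{m_a}{|m|}\cdot(y-\bar B_a)+|y-\bar B_a|^2,
$$

omitting the first term if $m=0$. Then $\sum_i\varphi(J_i)=W$ and $\varphi(\bar B_a)=0$. Lemma 1(a) gives $W\le C\|f_J-f_{\bar B}\|$.

It remains to show that $\|f_J-f_{\bar B}\|\ge c$ outside $\mathcal U$. With $\tilde y=y/\sqrt{1+|y|^2}$, we have [1]

$$
\langle g(y\cdot\xi)g(y'\cdot\xi)\rangle=\frac2\pi\arcsin(\tilde y\cdot\tilde y').
$$

Suppose that $\|f_J-f_{\bar B}\|\to0$ along a sequence, which we may place in $\mathbb R^{2K}$. Pass to limits $h_i$ and $\bar h_i$ of the transformed vectors of $J$ and $\bar B$, in the closed unit ball. The odd Taylor coefficients of $\arcsin$ are positive and summable. Hence $\sum_ih_i^{\otimes j}=\sum_i\bar h_i^{\otimes j}$ for all odd $j$.

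The multisets $\{h_i\}\cup\{-\bar h_i\}$ and $\{-h_i\}\cup\{\bar h_i\}$ then have the same moments, so they coincide. No $\bar h_i$ equals any $-\bar h_j$, and thus $\{h_i\}=\{\bar h_i\}$ as multisets. So the subsequence eventually lies in $\mathcal U$.

(b) Take $\ell_i=\nabla\varphi(J_i)$. If $J+v\in\mathcal U$, then

$$
W(J+v)\ge\sum_i\varphi(J_i+v_i)=W+\ell\cdot v+|v|^2 .
$$

Otherwise (7) is trivial. Lemma 1(a) gives $|\ell\cdot v|\le C\|F_v\|$ for all $v$. For $v=G^{-1}\ell$, the left side equals $\|F_v\|^2$. The same argument with $\varphi=|y-\bar B_a|^2/2$ treats $x$.

(c) The $k$ student vectors of a largest group lie in an affine space of dimension $N'$. Their displacements within it form a space of dimension $kN'$. By (4), this exceeds the number of nonconstant monomials of degree at most $d-1$ on that affine space. Hence some unit displacement $v$ satisfies $\sum_iv_i\cdot\nabla Q(J_i)=0$ for all polynomials $Q$ of degree at most $d-1$.

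Subtract from $y\mapsto g(y\cdot\xi)$ its Taylor polynomial of degree $d-1$ at one member $J_{i_0}$ of the group. This gives

$$
|F_v(\xi)|\le C\sum_i|v_i\cdot\xi|\,|(J_i-J_{i_0})\cdot\xi|^{d-1},
$$

and so $\lambda\le\|F_v\|^2\le CV^{d-1}$. ∎

We fix $C_0$ such that $cW\le\|\rho\|\le CW$ whenever $J\in\mathcal U$ and $W\ge C_0\kappa^2$.

### C. Dynamics of the order parameters

By Lemma 2, the inverse Fisher matrix does not amplify the linear term of (7), but it does amplify the positive quadratic term. Define

$$
\Theta(W)=\frac{W^2+\sigma^2}{bW^d},\qquad s^2=\frac{\gamma^2(W^2+\sigma^2)}{bW^2}=\gamma^2\Theta(W)W^{d-2}.
\tag{8}
$$

We will see that, relative to $W$, the linear term has mean $O(\gamma)$ and fluctuation $O(s)$. With probability bounded below, the quadratic term is at least of order $\gamma^2\Theta$.

**Lemma 3.** *Let $k\ge3$. There are constants $\gamma_*,c_*,A>0$ and $\alpha\in(0,1/4)$ with the following property. Suppose that $J\in\mathcal U$, $G$ is invertible, $W\ge C_0\kappa^2$, $0<\gamma\le\gamma_*$ and $s^2\le\gamma$. Let $W'$ be the value of $W$ after the step (2).*

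*There is an event $\mathcal G$, with $P(\mathcal G^c)\le C\exp(-\gamma^{-\alpha})$, on which $W'\ge(1-\gamma^{1/4})W$. If moreover $1\le q\le\gamma^{-1/4}/4$ and $qW^{d-2}\le c_*$, then*

$$
E\big[(W/W')^q\,1_{\mathcal G}\big]\le1+Cq\gamma\,\{A-\gamma\Theta(W)\}_+ .
\tag{9}
$$

*Proof.* We begin with the linear term. Put $H=F_{G^{-1}\ell}$, so that $\ell\cdot\Delta=(\gamma/b)\sum_j\hat\rho_jH(\xi_j)$. Separating the mean, write

$$
-\ell\cdot\Delta/W=X_0+sY,\qquad |X_0|=\gamma|\langle\rho H\rangle|/W\le C\gamma,\qquad EY=0 .
$$

By Lemma 1(b) and the Marcinkiewicz–Zygmund inequality, $(E|Y|^l)^{1/l}\le Cl^{p+1/2}$ for $l\ge2$. Thus the event $\mathcal G=\{|Y|\le\gamma^{-1/4}/2\}$ has the stated probability, with $\alpha=1/(4p+4)$. For small $\gamma_*$, the variable $X=(X_0+sY)1_{\mathcal G}$ satisfies

$$
|X|\le\gamma^{1/4},\qquad |EX|\le C\gamma,\qquad EX^2\le C(\gamma^2+s^2).
\tag{10}
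$$

Capping multiplies $\Delta$ by a number in $(0,1]$. So (7) gives $W'\ge(1-|X|)W$ on $\mathcal G$, which is the first claim.

For the quadratic term, let $u$ be a unit eigenvector of $G$ for $\lambda$, and put $F=F_u/\sqrt\lambda$. Then $\|F\|=1$ and

$$
u\cdot\Delta=\frac{\gamma Z}{\sqrt{b\lambda}},\qquad Z=b^{-1/2}\sum_j\hat\rho_jF(\xi_j).
$$

Lemma 1(c), applied to both $\rho$ and $F$, gives

$$
EZ^2\ge\langle\rho^2F^2\rangle+\sigma^2\ge c(W^2+\sigma^2).
$$

Lemma 1(b) gives $EZ^4\le C\{(EZ)^4+(W^2+\sigma^2)^2\}\le C(EZ^2)^2$. By the Paley–Zygmund inequality and Lemma 2(c), $|\Delta|^2\ge c\gamma^2\Theta W$ with probability at least $c$. Let $\mathcal A$ be the intersection of this event with $\mathcal G$. Its probability is still bounded below when $\gamma_*$ is small.

Put $\theta=\min(c\gamma^2\Theta,1/2)$. On $\mathcal G$ we have

$$
W'/W\ge1-X+\theta1_{\mathcal A}\ge(1-X)\exp(\theta1_{\mathcal A}/2).
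$$

For an uncapped step, the first inequality is (7). For a capped step, choose $c_*$ so small that $W\le r^2/9$. Then $W'\ge(2r/3)^2\ge4W$, and the inequality holds again.

Since $q|X|\le1/4$, we have $1/2\le(1-X)^{-q}\le1+qX+Cq^2X^2$. Together with (10), this gives

$$
E\big[(W/W')^q1_{\mathcal G}\big]\le1+Cq\gamma+Cq^2s^2-c\min(q\gamma^2\Theta,1).
$$

By (8) and the hypotheses, $q^2s^2\le\min(c_*q\gamma^2\Theta,\gamma^{1/2})$. For small $c_*$ and $\gamma_*$, the right side is therefore at most

$$
1+C_1q\gamma-c_1\min(q\gamma^2\Theta,1).
$$

If the minimum equals one, this is at most one, because $q\gamma\le\gamma^{3/4}$. Otherwise we obtain (9) with $A=C_1/c_1$. ∎

The absorption of $q^2s^2$ uses the small factor $W^{d-2}$. This is the step that fails for two units.

## IV. Results

In Theorems 1–3, the teacher is as in Section II with $k\ge3$. The initial state is any $J^0\in\mathbb R^{KN}$ with $\epsilon_g(J^0)\ge\epsilon_0$, and $\delta_0,\gamma_*$ are sufficiently small constants.

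**Theorem 1 (speed limit).** *Run NGD (2) with rates $\gamma_t\in(0,\gamma_*]$ that may depend on the teacher and on all earlier batches. If $\sigma>0$, assume that the rates are nonincreasing. Then, for $\kappa^4\le\delta\le\delta_0$ and $n\ge1$,*

$$
P(T_\delta\le n)\le C\,\frac{nb\,\delta^{d/2}}{\delta+\sigma^2}+C\sum_{t<n}E\exp(-\gamma_t^{-\alpha}).
\tag{11}
$$

We call the rates *low* when the last term is at most $0.05$ over the period considered. This holds for all $n$ if $\gamma_t\le\{2\ln(t+t_0)\}^{-1/\alpha}$ with a large constant $t_0$. That covers every power-law annealing schedule with a small enough prefactor. For $\gamma=\eta/N$ and large $N/\eta$, the rates are low up to $n=\exp\{\frac12(N/\eta)^\alpha\}$.

For low rates, NGD thus needs $c(\delta+\sigma^2)\delta^{-d/2}$ examples with probability at least $0.9$. This has three consequences.

1. **The learning time depends on the correlation.** At $\delta=\kappa^4$, the bound is $c(\kappa^4+\sigma^2)\kappa^{-2d}$. Three correlated units already cost order $\kappa^{-2}$ examples without label noise, and order $\sigma^2\kappa^{-6}$ with it. The unspecialized student $\bar B$ has error $O(\kappa^4)$, so this cost is paid merely to match a student that does not separate the units.

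2. **Fisher efficiency is not uniform.** For a fixed regular teacher, the efficiency theorem [7] gives an asymptotic error of order $\sigma^2/n$ for convergent runs with $\gamma_t\sim1/t$. Take $b=1$ and $\gamma_t=1/(t+t_0)$ with $t_0$ large. By (11), with probability at least $0.9$ the error exceeds $c(\sigma^2/n)^{2/d}$ up to time $n$, provided this quantity is at least $\kappa^4$. The worst case over teachers with distinct units is therefore no better than $n^{-2/3}$.

3. **Redundant units have the same effect.** If $\kappa=0$ and all groups have size $k$, the student is $k$ times wider than a well-separated teacher, with correspondingly scaled outputs. The bound then holds for all small $\delta$.

**Theorem 2 (noise-induced plateau).** *For a constant rate $\gamma\le\gamma_*$, put*

$$
\delta_\gamma=c\max\big\{(\gamma/b)^{2/(d-2)},\ (\gamma\sigma^2/b)^{2/d}\big\}.
$$

*If $\kappa^4\le\delta_\gamma$, then NGD (2) satisfies $P(T_{\delta_\gamma}\le n)\le Cn\exp(-\gamma^{-\alpha})$ for all $n\ge1$.*

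Consider the scaling of [3] with $N/\eta$ large, three correlated units and no label noise. If $\kappa^2\le c\eta/N$, the error stays above $c(\eta/N)^2$ for $\exp\{\frac12(N/\eta)^\alpha\}$ examples, with high probability. Order parameter equations cannot detect this plateau, because they take $N\to\infty$ at fixed $\kappa$.

The next result removes every restriction on the learning rate, at the price of an unspecified exponent. It includes exact line search within the cap.

**Theorem 3 (arbitrary step lengths).** *Let $b=1$. Let each step be any real multiple of $G^{-1}\nabla_Jf_J(\xi)$ of length at most $r$, where $\xi$ is the current input. The multiple may depend on the teacher and on all examples up to and including the current one. There is a constant $\beta>0$ such that*

$$
P(T_\delta\le\delta^{-\beta})\le C\delta^\beta\qquad(\kappa^4\le\delta\le\delta_0).
$$

We compare these bounds with what can be achieved from a fixed neighbourhood of $\bar B$.

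**Theorem 4 (local upper bounds).** *Let $k\ge2$ and $b=1$, and allow the constants to depend on $N$. There is a constant $w_0>0$ with the following property. Suppose that $J^0\in\mathcal U$, $|M(J^0)|\le w_0$ and $C\kappa^4\le\delta\le\delta_0$. Put $L=\ln(1/\delta)$. With a suitable constant learning rate, each of the following holds with probability at least $0.9$.*

*(a) GD has $T_\delta\le C(\delta+\sigma^2)\delta^{-3/2}$.*

*(b) Suppose that $k\le N+1$, and that each $S_a(J^0)$ has at least $|I_a|-1$ eigenvalues of size at least $w_0/(2K)$. Then NGD has $T_\delta\le C(\delta+\sigma^2)\delta^{-d/2}L^2$.*

*(c) Damped NGD, with a geometrically decreasing $\omega_t$, has $T_\delta\le C(\delta+\sigma^2)\delta^{-1}L^4$.*

The condition in (b) holds on an open set of initial states, for instance near regular simplices of suitable size centred at the $\bar B_a$. The table gives the resulting numbers of examples, up to constants and logarithms. Its lower bounds assume low rates, and its upper bounds assume the hypotheses of Theorem 4.

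| Method | $\sigma=0$ | fixed $\sigma>0$ |
|---|---|---|
| NGD, $k=2$ | polylogarithmic | at most $\delta^{-1}$ |
| NGD, $3\le k\le N+1$ | $\delta^{-1/2}$ (sharp) | $\delta^{-3/2}$ (sharp) |
| NGD, any $k\ge3$ | at least $\delta^{-(d-2)/2}$ | at least $\delta^{-d/2}$ |
| GD | at most $\delta^{-1/2}$ | at most $\delta^{-3/2}$ |
| NGD with annealed damping | polylogarithmic | at most $\delta^{-1}$ |

In this range of $\delta$, undamped NGD with $k\ge3$ never improves on the exponent of GD. It is strictly worse when $d\ge4$, for example with five correlated units and two inputs.

The noise-free exponent in (a) agrees with the power law found in [12]. Damping on the scale of the residual, as in (c), is an established idea in nonlinear least squares and matrix factorization [21,14].

## V. Singularity

We now follow the student as it approaches the singular configuration $\bar B$, and prove the four theorems.

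By Lemma 2(a), there is $C_2\ge C_0$ such that $\epsilon_g\le\delta$ implies $W\le C_2\sqrt\delta$, whenever $\kappa^4\le\delta\le\delta_0$. Let $\tau$ be the first time at which $W_t\le C_2\sqrt\delta$. Then $T_\delta\ge\tau$, and $W_t\ge C_0\kappa^2$ for $t<\tau$. The same lemma shows that $W_0\ge c$ and $V_0\ge c$ in Theorems 1–3. Steps at which $G$ is singular leave $J$ unchanged, and satisfy the one-step bounds of Sections V A–C trivially.

### A. The plateau: proof of Theorem 2

We treat all nonincreasing rates, since this is needed for Theorem 1. The function $\Theta$ decreases from $\infty$ to $0$. Let $w=w(\gamma)$ be the solution of $\gamma\Theta(w)=A$. It increases with $\gamma$, and for small $\gamma$,

$$
c\max\big\{(\gamma/b)^{1/(d-2)},(\gamma\sigma^2/b)^{1/d}\big\}\le w\le C\gamma^{1/d}.
\tag{12}
$$

Put $q=\gamma^{-1/4}/4$. Since $w^{d-2}\le C\gamma^{1/3}$, we can choose $\gamma_*$ so that $q\ge d$, $qw^{d-2}\le c_*$, $w\le\min(r^2,W_0)$, and

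$$
s^2\le4A\gamma w^{d-2}\le\gamma\qquad\text{whenever }w/2\le W<\infty .
\tag{13}
$$

Define

$$
\Psi(\gamma,W)=\min\big\{1,\ (w/2W)^q\big\}.
$$

For $W>w/2$ and $W\ge C_0\kappa^2$, we claim that

$$
E\Psi(\gamma,W')\le\Psi(\gamma,W)+C\exp(-\gamma^{-\alpha}).
\tag{14}
$$

There are three cases.

- If $W\le w$, then $\gamma\Theta(W)\ge A$, and (14) follows from (9).
- If $w<W<\infty$, then $W'\ge3w/4$ on $\mathcal G$. There $\Psi(\gamma,W')\le(2/3)^q\le C\exp(-\gamma^{-\alpha})$.
- If $W=\infty$, then $W'\ge r^2\ge w$, so $\Psi(\gamma,W')\le2^{-q}$.

Lowering $\gamma$ lowers $w$ and raises $q$, so it cannot increase $\Psi$. Initially $\Psi\le C\exp(-\gamma_0^{-\alpha})$.

Let $\tau'$ be the first time at which $W_t\le w(\gamma_t)/2$. At that time $\Psi=1$. Summing (14) up to time $\min(n,\tau,\tau')$ gives

$$
P\{\tau'\le\min(n,\tau)\}\le C\sum_{t<n}E\exp(-\gamma_t^{-\alpha}).
\tag{15}
$$

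For a constant rate, (12) lets us choose the constant in $\delta_\gamma$ so that $\delta_\gamma\le\delta_0$ and $C_2\sqrt{\delta_\gamma}\le w/2$. Then $\tau'\le\tau\le T_{\delta_\gamma}$, and (15) proves Theorem 2. ∎

### B. The speed limit: proof of Theorem 1

If $\sigma=0$, then $s^2=\gamma^2/b\le\gamma$ always, and we set $\tau'=\infty$. If $\sigma>0$, we keep $\tau'$ as above and use (13). In both cases, Lemma 3 applies in $\mathcal U$ before time $\min(\tau,\tau')$.

Suppose first that $dW^{d-2}\le c_*$. Since $b\Theta=W^{-(d-2)}+\sigma^2W^{-d}$, we apply (9) with $q=d-2$ and with $q=d$. This gives

$$
E[\Theta(W')1_{\mathcal G}]\le\Theta(W)+C\gamma\Theta(W)\{A-\gamma\Theta(W)\}_+\le\Theta(W)+CA^2 .
\tag{16}
$$

The last bound does not depend on the learning rate.

If $dW^{d-2}>c_*$ and $J\in\mathcal U$, then $W'\ge c$ on $\mathcal G$. If $J\notin\mathcal U$, then $W'\ge r^2$ surely. In either case $\Theta(W')\le C$ on the event in question.

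Put $\Theta_\delta=\Theta(C_2\sqrt\delta)$. The process $\min\{1,\Theta(W_t)/\Theta_\delta\}$ starts below $C/\Theta_\delta$ and equals one at time $\tau$. Before $\min(\tau,\tau')$, its conditional expected increments are at most $C/\Theta_\delta+C\exp(-\gamma_t^{-\alpha})$. Hence

$$
P\{\tau\le\min(n,\tau')\}\le\frac{Cn}{\Theta_\delta}+C\sum_{t<n}E\exp(-\gamma_t^{-\alpha}).
$$

We have $1/\Theta_\delta\le Cb\,\delta^{d/2}/(\delta+\sigma^2)$. Adding (15) when $\sigma>0$ gives (11). ∎

### C. Arbitrary step lengths: proof of Theorem 3

Let $J\in\mathcal U$ and $D=G^{-1}\nabla_Jf_J(\xi)$. Let $u$ be a unit eigenvector for $\lambda$, and let $v$ be a unit vector orthogonal to $x$. As functions of $\xi$,

$$
\|x\cdot D\|\le C,\qquad \|u\cdot D\|=\lambda^{-1/2},\qquad \|v\cdot D\|^2=v^TG^{-1}v\ge c .
$$

The first bound is Lemma 2(b). The third holds because $G\le(2K/\pi)I$.

Each of these functions has the form required in Lemma 1(d). That lemma and Markov's inequality show that, for small $z$ and outside an event of probability $Cz^{\alpha_1}$,

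$$
|x\cdot D|\le1/z,\qquad |D|\ge z\lambda^{-1/2},\qquad |v\cdot D|\ge cz .
$$

The next iterate lies on the line $J+\mathbb RD$, so $V'\ge V-(x\cdot D)^2/|D|^2$. We bound $|D|^2$ below in two ways: by $z^2/\lambda$, where $\lambda\le CV^2$, and by $(x\cdot D)^2/V+(v\cdot D)^2$. These give, respectively,

$$
V'\ge V(1-Cz^{-4}V),\qquad V'\ge cz^4V^2 .
\tag{17}
$$

A step from $V\ge z^5$, including a step from outside $\mathcal U$, thus ends with $V'\ge cz^{14}$. A step from $V<z^5$ multiplies $V$ by at least $1-Cz$. Therefore $V_t\ge cz^{14}$ for $t\le1/z$, as long as no exceptional event has occurred.

Take $z=\delta^{1/30}$. For small $\delta_0$ we have $cz^{14}>C_2z^{15}=C_2\sqrt\delta$. A union bound gives $P(\tau\le z^{-\alpha_1/2})\le Cz^{\alpha_1/2}$. This is the theorem with $\beta=\alpha_1/60$. ∎

### D. Upper bounds: proof of Theorem 4

We analyse the uncapped rules, with the labelling fixed and (6) used for all $J$. On the successful events below, every iterate is within $r/2$ of $\bar B$, so the cap is never active.

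Put $\hat x_i=\frac12(x_i+m_a/|I_a|)$ for $i\in I_a$. Taylor expansion shows that both $F_{\hat x}$ and $f_J-f_{\bar B}$ equal

$$
\sum_a\Big\{g'(\bar B_a\cdot\xi)\,m_a\cdot\xi+\tfrac12g''(\bar B_a\cdot\xi)\,\xi^TS_a\xi\Big\},
$$

up to an $L^2$ error of at most $C(|x|^3+|m|^2)$. Hence, for small $W$,

$$
\rho=-F_{\hat x}+\rho_1,\qquad \|\rho_1\|\le C(W^{3/2}+\kappa^2).
\tag{18}
$$

*Part (a).* The quadratic form $\Lambda=x\cdot\hat x$ satisfies $V/2\le\Lambda\le V$ and $\Lambda'\le\Lambda+2\hat x\cdot\Delta+|\Delta|^2$. Stop at $T_\delta$, or when $\Lambda$ exceeds a small constant $\Lambda_1$.

Before stopping, $\|\rho\|^2>2\delta\ge C\kappa^4$. Lemma 2(a) and (18) then give $W\le C\|\rho\|$ and $\|\rho_1\|\le\|\rho\|/2$. Lemma 1(b) gives $E|\Delta|^2\le C\gamma^2(\|\rho\|^2+\sigma^2)$. With $\gamma=c\delta/(\delta+\sigma^2)$, we obtain

$$
E\Lambda'\le\Lambda-\tfrac12\gamma\|\rho\|^2\le\Lambda-c\gamma(\Lambda^2+\delta).
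$$

The stopped process $\Lambda$ is a nonnegative supermartingale, so it exceeds $\Lambda_1$ with probability at most $Cw_0/\Lambda_1$.

The function $\chi(\Lambda)=\int_0^\Lambda(u^2+\delta)^{-1}du$ is concave and bounded by $\pi/(2\sqrt\delta)$. By concavity, its conditional expectation falls by at least $c\gamma$ per step. The expected stopping time is thus at most $C/(\gamma\sqrt\delta)$. Taking $w_0$ small and applying Markov's inequality proves (a).

*Parts (b) and (c).* Put $w_t=w_0(1-\gamma)^t$. Let $n$ be the first $t$ with $w_t\le c_3\sqrt\delta$, so that $n\gamma\le CL$. Take $\omega_t=0$ in (b) and $\omega_t=c_4^2w_t/L^2$ in (c). Here $c_3$ and $c_4$ are small constants.

Set $U_t=M_t/w_t$, and stop if $|U_t-U_0|>1/(8K)$. Before this happens, $W_t\le Cw_t$. If it has not happened by time $n$, then $\epsilon_g(J^n)\le\delta$ by Lemma 2(a).

We first show that, in case (b) and before stopping,

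$$
\lambda\ge cw_t^{d-1}.
\tag{19}
$$

By Weyl's inequality, for small $w_0$ the centred matrix $S_a-m_am_a^T/|I_a|$ has $|I_a|-1$ eigenvalues of size at least $w_t/(4K)$. So within each group there are affine functions $\psi_i$ that equal one at $J_i$, vanish at the other members, and satisfy $|\nabla\psi_i|\le Cw_t^{-1/2}$.

Given $v$, define on the ball about $\bar B_a$

$$
\varphi(y)=\sum_{i\in I_a}\psi_i(y)^2\,v_i\cdot(y-J_i).
$$

Then $\nabla\varphi(J_i)=v_i$, and all derivatives of $\varphi$ are at most $C|v|/w_t$. Lemma 1(a) gives $|v|^2\le C\|F_v\||v|/w_t$. This is (19) for $d=3$.

If $k=2$, a quadratic suffices. For a pair at $y_0\pm u$ with displacements $v_0\pm v_1$, choose a symmetric matrix $Q$ with $Qu=v_1$ and $|Q|\le C|v_1|/|u|$. Take

$$
\varphi=v_0\cdot(y-y_0)+\tfrac12(y-y_0)^TQ(y-y_0),
$$

and use a linear function for a single unit. The derivatives are now at most $C|v|w_t^{-1/2}$, which gives (19) for $d=2$.

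We next follow $M$. Since it is quadratic in $J$,

$$
M(J+v)=M+\mathcal Lv+\mathcal Q(v),\qquad |\mathcal Q(v)|\le|v|^2,
$$

with $\mathcal L$ linear. Lemma 1(a) gives $|\mathcal Lv|\le C\|F_v\|$, and direct substitution gives $\mathcal L\hat x=M+O(W^2)$. By (18),

$$
E\Delta=-\gamma\hat x+\gamma v,\qquad v=(G+\omega_tI)^{-1}\big(\omega_t\hat x+\langle\rho_1\nabla_Jf_J\rangle\big).
$$

Diagonalizing $G$ shows that $\|F_v\|\le\sqrt{\omega_t}\,|\hat x|+\|\rho_1\|$. In the same basis, Lemma 1(b) gives, for $t<n$,

$$
E|\mathcal L\Delta|^2\le C\gamma^2(w_t^2+\sigma^2),\qquad
E|\Delta|^2\le\frac{C\gamma^2(w_t^2+\sigma^2)}{\lambda+\omega_t}.
\tag{20}
$$

Now decompose

$$
U_{t+1}-U_t=\frac{\gamma M_t+E\mathcal L\Delta}{w_{t+1}}+\frac{\mathcal L\Delta-E\mathcal L\Delta}{w_{t+1}}+\frac{\mathcal Q(\Delta)}{w_{t+1}},
$$

where expectations are conditional on the past. Up to time $n$ or stopping, the norms of the first terms sum to at most

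$$
C\sum_{t<n}\gamma\Big(w_t^{1/2}+\frac{\kappa^2}{w_t}+\frac{c_4}{L}\Big)\le C\Big(w_0^{1/2}+\frac{\kappa^2}{c_3\sqrt\delta}+c_4\Big).
$$

This is below $1/(24K)$ if $w_0$, $c_4$ and $\kappa^4/\delta$ are small enough.

The second terms are martingale increments. By (19) and (20), their total variance and the expected sum of the norms of the third terms are both at most

$$
C\gamma L(\delta+\sigma^2)\delta^{-d/2}\ \text{ in (b)},\qquad C\gamma L^3(\delta+\sigma^2)\delta^{-1}\ \text{ in (c)}.
$$

Choose $\gamma$ to make this quantity a small constant. By the inequalities of Doob and Markov, with probability at least $0.9$ both contributions stay below $1/(24K)$. The process then does not stop by time $n$, and $T_\delta\le n\le CL/\gamma$. This proves (b) and (c). ∎

## VI. Conclusion

We have shown that the independence of teacher correlation observed for two hidden units in [3] does not extend to the on-line learning of three. With the exact undamped Fisher matrix and capped steps, no step-length rule for single examples avoids a polynomial slowdown. At low learning rates, the number of examples is at least $c(\delta+\sigma^2)\delta^{-d/2}$ for $\delta\ge\kappa^4$, at every batch size. A small constant rate creates a new plateau when the correlation is strong enough.

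The lower bounds concern fixed output weights. They do not cover momentum, iterate averaging, or a Fisher matrix estimated from the current batch. The upper bounds are local and stop at errors of order $\kappa^4$, so they do not describe the final specialization of the correlated units. The sharp exponent for $k>N+1$ remains open.
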